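# Seedless Security for Adaptive Wiretap Channels without Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study wiretap channels on finite alphabets in which the receiver's channel is fixed and memoryless, while the adversary assigns a state to each use of their own channel, subject to prescribed frequencies. Hänggi, Méndez Veiga and Wang showed that an efficient seeded scheme reaches secrecy capacity if the channels are strongly symmetric and the states are chosen in advance, independently of the seed. We remove the symmetry assumption and the seed, and we let the adversary choose both the states and the reading order adaptively. At every rate below secrecy capacity, our scheme runs in quasi-linear time and has exponentially small error and distinguishing advantage for arbitrary messages. It uses one inner code of constant size, found by search. The construction also reaches the optimal rate, in polynomial time, against the class of all channels with a given bound on the information density and $o(n)$ bits of hidden memory. With linear memory, no seedless scheme reaches this rate.

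## 1 The Adversarial Wiretap Channel

In wiretap coding, a sender uses channel noise to hide a message from an eavesdropper of unlimited computing power. The receiver observes the transmission through a channel $ChR$ and must recover the message (*correctness*). The eavesdropper observes it through a channel $ChA$ and should be unable to tell any two messages apart (*secrecy*). For memoryless channels, the best rate was found by Wyner [24] and by Csiszár and Körner [9].

An eavesdropper may also have some control over $ChA$. In the wiretap channel II [21], they select which symbols to read. More generally, they select for each position a state $q$, and thereby a channel $W_q$, where state $q$ may be used with frequency $f_q$. Goldfeld, Cuff and Permuter [14] showed that, for state sequences chosen in advance and with shared randomness, the secrecy capacity is

$$C_{\rm sec}=\max_{P_{UX}}\Big(I(U;Y)-\sum_q f_q\,I(U;Z_q)\Big),\tag{1}$$

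where $Y$ and $Z_q$ are the outputs of $ChR$ and $W_q$ on input $X$. Their proof uses random codes. Different secrecy notions for general arbitrarily varying channels were recently compared in [4].

Efficient schemes are usually obtained by inverting an extractor and then applying an error-correcting code [3,7,16]. Hänggi, Méndez Veiga and Wang [15, Theorem 4] showed that such a scheme reaches (1) for strongly symmetric channels, given a capacity-achieving linear code for the receiver. The states must be independent of the extractor's seed. They ask what can be proved without symmetry.

Other constructions cover parts of this problem. The seeded schemes of [16,18,23] protect arbitrary messages on asymmetric channels, provided the channel does not depend on the seed. Chou [8] gives efficient codes without symmetry for several models, including the wiretap channel II and an arbitrarily varying eavesdropper who has a best channel. There the message is uniform and the adversary is non-adaptive. For adversaries who read bits without noise, Lin et al. [19] obtain the optimal rate in the non-adaptive case and a constant fraction of it in the adaptive case, while also correcting erasures.

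### 1.1 Our Contribution

We construct *seedless* schemes: the sender has private randomness, nothing is shared with the receiver, and the adversary knows the entire scheme. All alphabets are finite. Except in Corollary 1, $ChR$ is a fixed memoryless channel. We prove the following.

- We bound the secrecy for arbitrary messages on every channel whose likelihoods factor over the blocks of our code. The bound depends on the channel only through the tail of an information density (Theorem 1).
- We reach (1) for arbitrary $ChR$ and $W_q$. The adversary may read the positions in any order, each at most once, choosing every position and state from the observations so far. Encoding and decoding take time $n\,\mathrm{polylog}\,n$, and both errors are $2^{-\Omega(n)}$ (Theorem 2). If a state sequence chosen in advance also affects the receiver, a shared random permutation gives the corresponding capacity formula of [14] (Corollary 1).
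- Let $C_R$ be the capacity of $ChR$. We reach the optimal rate $C_R-\lambda$ simultaneously against all channels with $o(n)$ bits of hidden memory whose information density, on every input, is at most $\lambda n$ with high probability. With linear memory this is impossible without a seed (Theorem 3).

To our knowledge, Theorem 2 gives the first efficient scheme reaching (1) for general channels, even against non-adaptive adversaries. The results are asymptotic. Their constants grow quickly as the rate approaches capacity, and we do not improve the bounds of [15] at short lengths.

The sender draws a seed privately and encrypts it with a key extracted from the transmitted blocks. These blocks themselves depend on the seed, and the main task is to resolve this circularity for every individual message.

Several ideas come from earlier work. Taking the seed from the source is due to Gabizon, Raz and Shaltiel [12], and was used to hit every output value in [13]. Kamp et al. [17] applied it to independent blocks of large total entropy, and handled small memory by conditioning at block boundaries. Our key function follows [17] and the use of designs in [5,6]. Seed reuse appears in [3], and random offsets in [16,18]. That pointwise extraction guarantees yield adaptive secrecy was observed in [19].

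**Outline.** Section 2 collects known tools and defines the model. Section 3 describes the protocol, and Section 4 proves the general security bound. Section 5 applies it to adaptively chosen states and Section 6 to channels with memory. Section 7 concludes.

## 2 Background and Previous Results

### 2.1 Notation

Logarithms are binary, and bit strings are vectors over $\mathrm{GF}(2)$. We write $x_+=\max(x,0)$. The variational distance is $d(P,P')=\sum_z(P(z)-P'(z))_+$. A random variable has min-entropy at least $\kappa$ if no value has probability above $2^{-\kappa}$. *Quasi-linear* means $n\,\mathrm{polylog}\,n$ for inputs of length $n$.

Besides the inequalities of Hoeffding and Azuma, we use the following consequence of $e^{-y}\le1-y+y^2/2$ for $y\ge0$. If $F_1,\dots,F_j$ are independent copies of $F\ge0$ and $x>0$, then

$$\Pr\Big[\tfrac1j\textstyle\sum_iF_i\le \mathbf EF-x\Big]\le \exp\big(-jx^2/(2\,\mathbf EF^2)\big).\tag{2}$$

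### 2.2 Extractors

**Fact 1 (Left-over hash lemma [10]).** Let $\mathrm{EXT}_T$ be drawn from a two-universal family with $\ell_0$ output bits. Let $X$ be independent of $T$ with min-entropy at least $\kappa$, and let $S$ be an $r$-bit function of $X$. Then

$$\mathbf E_T\sum_{y,\sigma}\Big|\Pr[\mathrm{EXT}_T(X)=y,\,S=\sigma]-2^{-\ell_0}\Pr[S=\sigma]\Big|\le2^{(\ell_0+r-\kappa)/2}.$$

We use modified Toeplitz hashing, $\mathrm{EXT}_T(x)=x'+Tx''$. Here $T$ is a random Toeplitz matrix, $x'$ consists of the first $\ell_0$ bits of $x$, and $x''$ is the remainder, padded with zeros. This family is two-universal for each fixed input length. A uniform preimage is obtained by choosing the remainder uniformly and solving for $x'$.

**Fact 2 (Barak, Impagliazzo and Wigderson [2]).** For every $\gamma>0$ there are $\rho\ge3$, $\alpha>0$ and a polynomial-time function $\mathrm{BIW}:(\{0,1\}^k)^\rho\to\{0,1\}^k$ with the following property for large $k$. On independent inputs, each of min-entropy at least $\gamma k$, the output is $2^{-\alpha k}$-close to uniform.

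**Fact 3 (Rödl and Šiňajová [22]).** For every $\rho\ge3$ and $\gamma>0$ there are an integer $D$ and a family $\mathcal E$ of $\rho$-subsets of $\{1,\dots,D\}$ such that any two members share at most one element, and every subset of size at least $\gamma D$ contains a member.

### 2.3 Codes

We need three standard concatenated codes [11].

**Lemma 1.** The following exist for all large lengths. They can be constructed in polynomial time and run in quasi-linear time.

(a) For every $\gamma>0$, constants $a_0,\zeta>0$ and a linear map $\Gamma:(\{0,1\}^{a_0})^{t'}\to\{0,1\}^{\lceil\zeta t'\rceil}$ such that $\Gamma^{\mathsf T}y$ has at least $(1-\gamma)t'$ nonzero symbols whenever $y\neq0$.

(b) For every $\xi>0$, a constant $\theta>0$, a linear map $\mathrm{SYN}:\{0,1\}^N\to\{0,1\}^r$ with $r\le\xi N$, and a decoder recovering every $e$ of weight at most $\theta N$ from $\mathrm{SYN}(e)$.

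(c) For every $ChR$ of positive capacity, a constant $K$ and a code sending $j$ bits in $Kj$ channel uses with maximal error $2^{-\Omega(j)}$.

*Proof.* The inner codes below are $\mathrm{GF}(2)$-linear, have logarithmic length, and are found greedily at the Gilbert–Varshamov bound. The outer codes are Reed–Solomon codes in characteristic two.

For (a), concatenate an outer and an inner code of constant rate and relative distance $1-\gamma/3$. Such an inner code exists over $\{0,1\}^{a_0}$ for large $a_0$. The encoder is an XOR circuit of quasi-linear size. Reversing its wires computes its transpose, which we take as $\Gamma$.

For (b), cut $e$ into pieces of $\nu=\lceil\log N\rceil+1$ bits. Output the syndrome of each piece for a code correcting $\sqrt\theta\,\nu$ errors, together with $2\lceil\sqrt\theta N/\nu\rceil$ Reed–Solomon parity symbols of the sequence of pieces. Table look-up recovers all but $\sqrt\theta N/\nu$ pieces, and the parity symbols correct the rest. For small $\theta$, the output has at most $\xi N$ bits.

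For (c), choose two inputs with different output distributions. Constant repetition makes the error per bit an arbitrarily small constant. Combine this with a binary concatenated code of constant rate that corrects a constant fraction of errors. ∎

### 2.4 Modelling the Adversary

A *seedless scheme* consists of a randomized encoder $\{0,1\}^\ell\to\mathcal X^n$ and a decoder $\mathcal Y^n\to\{0,1\}^\ell$. Its rate is $\ell/n$. We denote by $\epsilon_{cor}$ its error probability for the worst message, and put

$$\epsilon_{sec}=\sup_{\text{adversaries}}\ \max_{m,\bar m}\ d\big(Z(m),Z(\bar m)\big),$$

where $Z(m)$ is the adversary's complete view when $m$ is sent. This is distinguishing security, which is equivalent to semantic security [3]. By continuity of entropy, a uniform message $M$ satisfies

$$I(M;Z)\le\epsilon_{sec}\,\ell+1.\tag{3}$$

**Definition 1.** Let $(W_q)_{q\in\mathcal Q}$ be finitely many channels from $\mathcal X$ to $\mathcal Z$, and let $f$ be a distribution on $\mathcal Q$. An *adaptive adversary* repeatedly chooses an unread position $i$ and a state $q$, and receives a fresh sample of $W_q(\cdot|x_i)$. Each choice may depend on private coins and on all earlier observations. State $q$ may be used at most $\lceil f_qn\rceil$ times.

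We treat a position that is never read as read in an extra state $\bot$ with constant output. Since the coins are independent of the message, it suffices to prove secrecy for each fixed value of them.

## 3 A Protocol Which Hides Its Seed

The protocol operates on strings $v=(v_1,\dots,v_t)$ made of $t$ blocks of $k$ bits. We write $N=tk$.

### 3.1 The Key Function

We first extract a short key from independent blocks, only a few of which need to have entropy. The key remains uniform given any linear function of the blocks with sufficiently short output.

**Lemma 2.** For every $\gamma\in(0,1)$ and every sufficiently small $c_1>0$, the following holds for all large $k,t$ and all $L\le c_1N$. There is a function $\mathrm{KEY}:\{0,1\}^N\to\{0,1\}^L$, computable in time $t\,\mathrm{poly}(k,\log t)$, such that

$$\Big|\Pr[\mathrm{KEY}(V)=a,\ \Psi(V)=\sigma]-2^{-L}\Pr[\Psi(V)=\sigma]\Big|\le2^{-3c_1N}\tag{4}$$

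for all linear maps $\Psi$ and all $a,\sigma$, whenever $V_1,\dots,V_t$ are independent and at least $\gamma t$ of them have min-entropy at least $\gamma k$.

*Proof.* Apply Facts 2 and 3 with $\gamma/2$, and Lemma 1(a) with $\gamma/6$. Form $t'=\lfloor t/D\rfloor$ disjoint *chunks* of $D$ blocks, and let $k'=\lfloor k/a_0\rfloor$. For chunk $j$, let $O_j$ be the first $a_0k'$ bits of

$$\sum_{e\in\mathcal E}\mathrm{BIW}(V_{j,e}),$$

where $V_{j,e}$ lists the blocks of the chunk indexed by $e$. Regard $O_1,\dots,O_{t'}$ as the columns of a $k'\times t'$ array of $a_0$-bit symbols, and apply $\Gamma$ to each row. This gives $\Omega(N)$ bits. The first $L$ of them form $\mathrm{KEY}(V)$.

By Fourier inversion, (4) follows if

$$\big|\mathbf E(-1)^{y\cdot\mathrm{KEY}(V)+x\cdot V}\big|\le2^{-3c_1N}\qquad\text{for all }y\neq0\text{ and all }x.\tag{5}$$

We have $y\cdot\mathrm{KEY}(V)=\sum_jy_j\cdot O_j$, where $y_j\neq0$ for at least $(1-\gamma/6)t'$ chunks. The expectation in (5) factors over the chunks and the leftover blocks.

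Call a block *heavy* if its min-entropy is at least $\gamma k$. At least $\gamma t'/2-1\ge\gamma t'/3$ chunks contain $\gamma D/2$ or more heavy blocks. At least $\gamma t'/6$ of these have $y_j\ne0$.

In such a chunk, choose $e\in\mathcal E$ consisting of heavy blocks, and fix all other blocks. Every other member of $\mathcal E$ meets $e$ at most once. The factor of this chunk therefore has the form

$$\pm\,\mathbf E\Big[(-1)^{y_j\cdot\mathrm{BIW}(V_{j,e})}\prod_{i\in e}\chi_i(V_i)\Big],\qquad\chi_i(V_i)\in\{\pm1\},$$

with $y_j$ padded by zeros. Write $\chi_i=(2+\chi_i)-2$. The measure $(2+\chi_i)P_{V_i}$ has mass between 1 and 3. After normalization, its min-entropy is at least $\gamma k-\log3\ge\gamma k/2$. Expanding the product and applying Fact 2 to each term bounds the factor in absolute value by $5^\rho\cdot2\cdot2^{-\alpha k}\le2^{-\alpha k/2}$.

Hence the left side of (5) is at most $2^{-\alpha\gamma kt'/12}=2^{-\Omega(N)}$. ∎

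### 3.2 The Protocol

Fix $\delta\in(0,1)$ and choose the following constants, in this order.

- Let $\beta\le\delta/4$ be a negative power of two, and let $\gamma=\beta\delta/4$.
- Take $c_1\le\delta/2$ from Lemma 2.
- Let $G\ge\max(8/c_1,1/\beta)$ be a power of two, and let $g=(1-\beta)G$.
- Take $\theta$ and $\mathrm{SYN}$ from Lemma 1(b), with $r\le\delta N/(16G)$.

In this section and the next, $k$ and $t$ exceed a constant depending only on $\delta$. The message is $m=(m_1,\dots,m_g)$, with parts of $\ell_0$ bits and total length $\ell=g\ell_0\le(1-\delta)N$. Since $\ell\le(1-\beta)N$, we have

$$G\ell_0=\ell/(1-\beta)\le\ell+\delta N/4.\tag{6}$$

The seed $s$ has $L=t\log G+2\lceil2N/G\rceil$ bits. For large $k$, both $L$ and $r$ are at most $c_1N$. Disjoint parts of $s$ specify a colouring of the $t$ blocks with $G$ colours, a Toeplitz matrix $T$ for inputs of up to $2N/G$ bits, and an offset $\tau\in\{0,1\}^{\ell_0}$.

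For $1\le j\le g$, let $J_j$ be the set of blocks of colour $j$. Let $J_0$ contain all remaining blocks. The colouring is *admissible* if $\ell_0\le k|J_j|\le2N/G$ for $1\le j\le g$.

**Protocol 1.**

1. The sender draws $s$ uniformly.
2. If the colouring is admissible, the sender draws $v$ uniformly subject to $\mathrm{EXT}_T(v_{J_j})=m_j+\tau$ for $1\le j\le g$. Otherwise $v$ is uniform.
3. The sender transmits the *header* $h=(s+\mathrm{KEY}(v),\ \mathrm{SYN}(v))$ with the code of Lemma 1(c), and each block $v_i$ separately with an inner code.
4. The receiver decodes the header and the blocks, and corrects the blocks using $\mathrm{SYN}(v)$.
5. The receiver computes $\mathrm{KEY}(v)$, then $s$, and finally $m_j=\mathrm{EXT}_T(v_{J_j})+\tau$.

The inner code is specified in Sections 5 and 6. The header has at most $\delta N$ bits, so it takes at most $K\delta N$ channel uses.

The colouring spreads the adversary's uncertainty evenly, wherever that uncertainty lies.

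**Lemma 3.** Let $\kappa_1,\dots,\kappa_t\in[0,k]$ satisfy $\sum_i\kappa_i\ge\ell+3\delta N/4$. Except with probability $\epsilon_1=2^{-\Omega(t)}$, the colouring is *fair*, meaning that

(i) $\sum_{i\in J_j}\kappa_i\ge\ell_0+\delta N/(4G)$ for $1\le j\le g$;

(ii) it is admissible;

(iii) $J_0$ contains at least $\gamma t$ indices with $\kappa_i\ge\gamma k$.

The implied constant depends only on $\delta$.

*Proof.* By (6), each sum in (i) has mean at least $\ell_0+\delta N/(2G)$. Condition (i) implies $k|J_j|\ge\ell_0$, and $k|J_j|$ has mean $N/G$. At least $\delta t/2$ indices satisfy $\kappa_i\ge\delta k/4\ge\gamma k$, so the count in (iii) has mean at least $2\gamma t$. Apply Hoeffding's inequality to these $2g+1$ sums. ∎

**Lemma 4.** Suppose that $ChR$ has positive capacity and that, given $v$, the inner codewords are decoded incorrectly independently, each with probability at most $\theta/2$. Then $\epsilon_{cor}\le2^{-\Omega(t)}$. The same holds if every block is sent as several inner codewords of equal size.

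*Proof.* Lemma 3 with all $\kappa_i=k$ bounds the probability of an inadmissible colouring. The header is wrong with probability $2^{-\Omega(N)}$, since $L\ge4N/G$. By Hoeffding's inequality, more than $\theta N$ bits of $v$ are wrong with probability $2^{-\Omega(t)}$. Outside these events, the receiver obtains $m$. ∎

## 4 Security Bound

We give the header to the adversary before the attack begins. An attack is then a family of channels $P_h(z|v)$, one for each header value $h=(a,\sigma)$.

**Definition 2.** The family is a *block-product channel* if

$$P_h(z|v)=\prod_{i=1}^tF_{h,z,i}(v_i)$$

for some nonnegative functions $F_{h,z,i}$. In the *reference experiment*, $V$ and $A$ are independent and uniform, $H=(A,\mathrm{SYN}(V))$, and $Z\sim P_H(\cdot|V)$. The family has *leakage* $(\Lambda,\varepsilon)$ if there are distributions $\Pi_h$ such that, in this experiment,

$$\Pr\big[P_H(Z|V)>2^\Lambda\,\Pi_H(Z)\big]\le\varepsilon.$$

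Each factor may depend on all of $z$. This is what allows adaptive attacks that move back and forth between blocks.

For the rest of this section, fix a block-product channel with leakage $(\Lambda,\varepsilon)$, where $\Lambda\ge0$ and $\ell\le N-\Lambda-\delta N$.

### 4.1 Smoothing

A *box* is a nonempty set $B=B_1\times\dots\times B_t$ with $B_i\subseteq\{0,1\}^k$. It is *large* if $\log|B|\ge\ell+3\delta N/4$. We give the adversary a little more information, so that their knowledge is described by a box.

**Lemma 5.** The output can be extended by a box $B$ such that

$$P_h(z,B|v)=2^{N+L}\,\pi(h,z,B)\,\frac{\mathbb 1[v\in B]}{|B|},\tag{7}$$

where $\pi\ge0$ and $\sum_{h,z,B}\pi(h,z,B)=2^r$. In the reference experiment, $B$ is large except with probability $\varepsilon+2^{-t}$.

*Proof.* Put $P_h(z)=2^{-N}\sum_vP_h(z|v)$, and fix $h,z$ with $P_h(z)>0$. By the product form,

$$P_h(z|v)=2^NP_h(z)\prod_ip_i(v_i)$$

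for some distributions $p_i$. Rank the values of $v_i$ by decreasing probability under $p_i$, starting from rank 1. Then $p_i$ is a mixture, with weights $w_{i,j}$, of the uniform distributions on its $j$ most likely values.

Given $v$, draw the indices $j_i$ independently, with

$$\Pr[j_i=j]=\frac{w_{i,j}\,\mathbb 1[\mathrm{rank}_i(v_i)\le j]}{j\,p_i(v_i)}.$$

Let $B_i$ consist of the $j_i$ most likely values. This gives (7) with $\pi=2^{-L}P_h(z)\prod_iw_{i,j_i}$. There are $2^{L+r}$ headers, so $\pi$ has total mass $2^r$.

We bound $|B|$ by a harmonic sum, as in guessing inequalities [1]. We always have $|B|\ge\prod_i\mathrm{rank}_i(V_i)$. In the reference experiment, $(v,h,z)$ has probability at most $2^{-N-L}P_h(z|v)$. Therefore

$$\mathbf E\left[\frac{2^N\,\Pi_H(Z)}{|B|\,P_H(Z|V)}\right]\le2^{-L}\sum_{h,z}\Pi_h(z)\Big(\sum_{j=1}^{2^k}\frac1j\Big)^t\le2^r(k+1)^t.$$

By Markov's inequality and the leakage assumption, except with probability $2^{-t}+\varepsilon$,

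$$\log|B|\ge N-\Lambda-r-t\log(2k+2).$$

For large $k$, the right side is at least $\ell+3\delta N/4$. ∎

### 4.2 A Bound for One Box

Fix a message $m$. Given the seed $s$, the sender chooses $v$ with probability $2^{-N}\Delta_s(v)$, where

$$\Delta_s(v)=\prod_{j=1}^g2^{\ell_0}\,\mathbb 1[\mathrm{EXT}_T(v_{J_j})=m_j+\tau]$$

for admissible colourings, and $\Delta_s=1$ otherwise. We write $\mathbf E_B$ and $\Pr_B$ when $V$ is uniform on $B$.

The next lemma shows that every message gives every large box nearly its reference weight, or more. A lower bound suffices because probabilities sum to one.

**Lemma 6.** For every large box $B$ and all $m,a,\sigma$,

$$\mathbf E_s\,2^L\,\mathbf E_B\Big[\Delta_s(V)\,\mathbb 1[\mathrm{KEY}(V)=a+s,\ \mathrm{SYN}(V)=\sigma]\Big]\ \ge\ (1-\epsilon_1)\Pr_B[\mathrm{SYN}(V)=\sigma]-\epsilon_2,$$

where $\epsilon_2=G\,2^{-3\delta N/(32G)}+2^{-2c_1N}$.

*Proof.* Under $\Pr_B$, the blocks are independent with min-entropies $\kappa_i=\log|B_i|$. Fix a colouring that is fair for these numbers. By linearity, $\mathrm{SYN}(V)=S_0+\dots+S_g$, where $S_j$ depends only on $V_{J_j}$. Let $p_j$ be the distribution of $S_j$.

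For $j\ge1$ and given $T,\tau$, define

$$\nu_j(\sigma')=2^{\ell_0}\Pr_B[\mathrm{EXT}_T(V_{J_j})=m_j+\tau,\ S_j=\sigma'],$$

$$\nu'_j=\min(\nu_j,p_j),\qquad e_j=\sum_{\sigma'}\big(p_j(\sigma')-\nu'_j(\sigma')\big).$$

The value $m_j+\tau$ is uniform and independent of $T$. Fact 1, condition (i) and $r\le\delta N/(16G)$ thus give

$$\mathbf E_{T,\tau}\,e_j\le2^{-3\delta N/(32G)}.\tag{8}$$

Now fix the whole seed, and reduce $\Delta_s$ to

$$\Delta'=\Delta_s\prod_{j=1}^g\frac{\nu'_j(S_j)}{\nu_j(S_j)},\qquad\text{with }0/0=0.$$

Then $0\le\Delta'\le\Delta_s$ and $\mathbf E_B\Delta'=\prod_j(1-e_j)\le1$. Moreover, $\Delta'$ does not depend on the blocks in $J_0$.

Condition on the blocks outside $J_0$. By (iii), Lemma 2 still applies, and it holds for every target value, including $a+s$. Multiplying (4) by $2^L\Delta'$ and averaging yields

$$2^L\,\mathbf E_B\big[\Delta'\,\mathbb 1[\mathrm{KEY}(V)=a+s,\ \mathrm{SYN}(V)=\sigma]\big]\ge\mathbf E_B\big[\Delta'\,\mathbb 1[\mathrm{SYN}(V)=\sigma]\big]-2^{-2c_1N}.$$

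As a function of $\sigma$, the expectation on the right is the convolution $p_0*\nu'_1*\dots*\nu'_g$. It lies pointwise below $p_0*p_1*\dots*p_g$, the distribution of $\mathrm{SYN}(V)$, and its total mass is at least $1-\sum_je_j$. At each $\sigma$ it is therefore at least $\Pr_B[\mathrm{SYN}(V)=\sigma]-\sum_je_j$.

Finally, average over the seed using (8) and Lemma 3. Unfair colourings contribute a nonnegative amount to the left side of the claim. ∎

### 4.3 A General Bound

**Theorem 1.** For every $\delta\in(0,1)$ there is $c>0$ such that the following holds for all large $k$ and $t$. Let $\Lambda\ge0$, and let $\ell\le N-\Lambda-\delta N$ be a multiple of $g$. On every block-product channel with leakage $(\Lambda,\varepsilon)$, Protocol 1 satisfies

$$\epsilon_{sec}\le2\varepsilon+2^{-ct},$$

where the adversary's view includes the header.

*Proof.* Let $\omega=(a,\sigma,z,B)$ be the extended view of Lemma 5. Write $P_*$ for its distribution in the reference experiment and $P_m$ for its distribution when $m$ is sent. By (7),

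$$P_*(\omega)=\pi(\omega)\Pr_B[\mathrm{SYN}(V)=\sigma],$$

while $P_m(\omega)$ is $\pi(\omega)$ times the left side in Lemma 6. If $B$ is large, it follows that

$$P_*(\omega)-P_m(\omega)\le\epsilon_1P_*(\omega)+\epsilon_2\pi(\omega).$$

Otherwise we bound the difference by $P_*(\omega)$. Summing the positive parts gives

$$d(P_*,P_m)\le\varepsilon+2^{-t}+\epsilon_1+2^r\epsilon_2.$$

Our bounds on $r$ imply $2^r\epsilon_2\le G\,2^{-\delta N/(32G)}+2^{-c_1N}$. Since $P_*$ does not depend on $m$, the triangle inequality completes the proof. ∎

## 5 Achievable Rate against Adaptive Adversaries

Without symmetry, the information gained from a state depends on the input. An adversary who has learned something about an unread symbol could choose a state suited to it. We construct an inner code for which this gains almost nothing.

Fix $P_{UX}$, with $P_U$ of full support. The inner code has alphabet $\mathcal U$, and the sender passes each of its symbols independently through $P_{X|U}$. Write $W_q(z|u)$ for the resulting channel to the adversary, $\Pi_q$ for its output distribution under $P_U$, and $I_q=I(U;Z_q)$. In particular, $I_\bot=0$.

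### 5.1 One Block

An attack on a word of length $b$ produces states $\mathbf q$ and outputs $\mathbf z$, indexed by position. Let $W_{\mathbf q}$ and $\Pi_{\mathbf q}$ denote the corresponding products, and put $\mathrm{cost}(\mathbf q)=\sum_jI_{q_j}$. For a code $C:\{0,1\}^k\to\mathcal U^b$ and uniform $V\in\{0,1\}^k$, define

$$\overline W_{\mathbf q}(\mathbf z)=2^{-k}\sum_vW_{\mathbf q}(\mathbf z|C(v)),\qquad\iota=\log\frac{W_{\mathbf q}(\mathbf z|C(V))}{\overline W_{\mathbf q}(\mathbf z)}.$$

Note that $\iota\le k$. The proof of the next lemma is a one-sided, adaptive form of the strong soft-covering argument of [14].

**Lemma 7.** Let $0<\eta<I(U;Y)/5$. There is $c_2>0$ such that for all large $b$, with $k=\lfloor b(I(U;Y)-\eta)\rfloor$, some code $C$ has maximal decoding error at most $2^{-c_2b}$ at the receiver and satisfies

$$\Pr[\iota>\mathrm{cost}(\mathbf q)+3\eta b]\le2^{-c_2b}\tag{9}$$

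for every adaptive strategy, with no constraint on the state frequencies.

*Proof.* Call $\mathbf q$ *cheap* if $\mathrm{cost}(\mathbf q)\le k-3\eta b$. The event in (9) can occur only for cheap $\mathbf q$. Modify the strategy so that it switches permanently to $\bot$ when its next choice would exceed this budget. Runs in the event are unchanged. It therefore suffices to treat deterministic strategies that always produce cheap sequences.

Draw $2^{k+1}$ codewords independently from $P_U^b$. For cheap $\mathbf q$ and $\Pi_{\mathbf q}(\mathbf z)>0$, let

$$F_{\mathbf q,\mathbf z}(\mathbf u)=\frac{W_{\mathbf q}(\mathbf z|\mathbf u)}{\Pi_{\mathbf q}(\mathbf z)}\ \mathbb 1\left[\frac{W_{\mathbf q}(\mathbf z|\mathbf u)}{\Pi_{\mathbf q}(\mathbf z)}\le2^{\mathrm{cost}(\mathbf q)+\eta b}\right].\tag{10}$$

Under $P_U^b$ we have $\mathbf EF\le1$ and $\mathbf EF^2\le2^{k-2\eta b}$. By (2), the average of $F$ over the codebook is at least $\mathbf EF-2^{-\eta b/2}$, except with probability $\exp(-2^{\eta b})$. There are only $2^{O(b)}$ pairs $(\mathbf q,\mathbf z)$. Together with the random coding bound, this gives a codebook that satisfies all these inequalities and has average decoding error $2^{-\Omega(b)}$.

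Fix a strategy, and let $\mathcal T$ be the set of pairs $(\mathbf q,\mathbf z)$ consistent with it. On input $\mathbf u$, a pair in $\mathcal T$ has probability $W_{\mathbf q}(\mathbf z|\mathbf u)$. Averaging over $P_U^b$ shows that $\sum_{\mathcal T}\Pi_{\mathbf q}(\mathbf z)=1$.

Multiply the codebook inequalities by $\Pi_{\mathbf q}(\mathbf z)$ and sum over $\mathcal T$. We find that the condition in (10) fails, for a uniform codeword, with probability at most $2^{-\eta b/2}$ plus its failure probability for an input drawn from $P_U^b$.

For the latter input, each newly read symbol is independent of the past. The terms $\log(W_q(Z|U)/\Pi_q(Z))-I_q$ are thus bounded martingale differences. By Azuma's inequality, the condition fails with probability $2^{-\Omega(b)}$, uniformly over strategies.

Let $C$ consist of the $2^k$ codewords with the smallest decoding errors. Its maximal error is $2^{-\Omega(b)}$, and the failure probability just bounded at most doubles. Finally, $\sum_{\mathcal T}\Pi_{\mathbf q}(\mathbf z)=1$ gives

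$$\Pr\big[\Pi_{\mathbf q}(\mathbf z)>2^{\eta b}\,\overline W_{\mathbf q}(\mathbf z)\big]\le2^{-\eta b}.$$

Outside these two events, $\iota\le\mathrm{cost}(\mathbf q)+2\eta b$. ∎

### 5.2 Many Blocks

We next let the adversary alternate between blocks. The argument is a product bound of the kind known for decision trees [20].

**Lemma 8.** Use the code of Lemma 7 for every block. Consider a deterministic adaptive strategy that knows the header and whose total cost on the blocks never exceeds $\Lambda_0$. It defines a block-product channel with leakage

$$\Lambda=\Lambda_0+3\eta bt+\eta N,\qquad\varepsilon=2^{\,r+t-c_2\eta bt}.$$

*Proof.* A transcript $z=(\mathbf q_i,\mathbf z_i)_{i\le t}$ has likelihood

$$P_h(z|v)=\prod_iW_{\mathbf q_i}(\mathbf z_i|C(v_i))$$

if it is consistent with the strategy for header $h$, and zero otherwise. This is a block-product channel. With $\Pi_h(z)=2^{-N}\sum_vP_h(z|v)$, we have $\log(P_h(Z|V)/\Pi_h(Z))=\sum_i\iota_i$.

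Call block $i$ *exceptional* if $\iota_i>\mathrm{cost}(\mathbf q_i)+3\eta b$. If fewer than $\eta t$ blocks are exceptional, then $\sum_i\iota_i\le\Lambda$, because each $\iota_i\le k$.

First fix $h$ and let $V$ be uniform. For a partial history of one block, let $\Phi$ be the largest conditional probability of ending exceptionally, over all continuations of the attack on that block alone. Initially $\Phi\le2^{-c_2b}$, by (9). By its definition, $\Phi$ does not increase in expectation under any query.

Given the history of the whole attack, the blocks are independent, and the distribution of each is determined by its own history. A query changes only one of these histories. Hence $\prod_{i\in J}\Phi_i$ is a supermartingale for every set $J$ of blocks. Its final value is the conditional probability that all blocks in $J$ are exceptional, so this event has probability at most $2^{-c_2b|J|}$. By a union bound, at least $\eta t$ blocks are exceptional with probability at most $2^{t-c_2\eta bt}$.

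In the reference experiment, the header depends on $V$ only through $\mathrm{SYN}(V)$. Summing over its $2^r$ possible values gives the claim. ∎

### 5.3 Reaching Secrecy Capacity

**Theorem 2.** Let $ChR$ be a fixed discrete memoryless channel, and let $(W_q)$ and $f$ be as in Definition 1. For every $0<R<C_{\rm sec}$, with $C_{\rm sec}$ as in (1), there is $c>0$ such that for all large $n$ there is a seedless scheme of rate at least $R$ with

$$\epsilon_{cor}\le2^{-cn},\qquad\epsilon_{sec}\le2^{-cn}$$

against adaptive adversaries. Given an inner code whose size is independent of $n$, the scheme is constructed deterministically in polynomial time. Encoding and decoding take quasi-linear time. No seedless schemes with vanishing $\epsilon_{cor}$ and $\epsilon_{sec}$ have asymptotic rate above $C_{\rm sec}$.

*Proof.* Choose $P_{UX}$ with $I_R-I_A>R$, where $I_R=I(U;Y)$ and $I_A=\sum_qf_qI_q$. By continuity we may take its probabilities to be dyadic, so that they can be sampled exactly.

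Choose first a small $\eta$, which determines $c_2$. Next choose a small $\delta\le c_2\eta/(2I_R)$. Finally choose a constant $b$ so large that Lemma 7 and Theorem 1 apply, $2^{-c_2b}\le\theta/2$, and $c_2\eta b\ge4$. The inner code can be found by a finite search over codes and deterministic strategies.

Run Protocol 1 with $t=\lfloor n/(b+K\delta k)\rfloor$, filling unused positions with a fixed symbol. Since $k$ is constant, $t=\Theta(n)$ and the running time is quasi-linear. Lemma 4 gives $\epsilon_{cor}\le2^{-\Omega(n)}$.

An adversary who is given the header can simulate all observations outside the blocks with private coins. Fix these coins. The cost on the blocks is at most $\Lambda_0=nI_A+O(1)$. Since $r\le\delta I_Rbt\le c_2\eta bt/2$, Lemma 8 gives $\varepsilon\le2^{-c_2\eta bt/4}$. Theorem 1 now yields $\epsilon_{sec}\le2^{-\Omega(n)}$ at message length

$$\ell=(1-\delta-\eta)kt-nI_A-3\eta bt-O(1).$$

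For small $\eta,\delta$ and large $b,n$, the rate is arbitrarily close to $I_R-I_A$, and so exceeds $R$.

For the converse, which is essentially that of [14], let $M$ be uniform. Fano's inequality gives $\ell=O(n)$. The adversary draws $Q_1,\dots,Q_n$ independently from $f$, and reads position $i$ in state $Q_i$ unless that state's quota is exhausted. The expected number of skipped positions is $O(\sqrt n)$. Supplying their outputs adds $O(\sqrt n)$ bits of information, so (3) gives $I(M;Q^n,Z^n)=o(n)$.

The scheme is thus weakly secret for the memoryless eavesdropper channel $X\mapsto(Q,Z_Q)$. By [9], its asymptotic rate is at most $\max_{P_{UX}}(I(U;Y)-I(U;Q,Z_Q))$, which equals (1). ∎

The direct part uses the frequencies only to bound the cost. If the adversary may use any frequency vector in a set $\mathcal F$, it gives every rate below

$$\max_{P_{UX}}\Big(I(U;Y)-\sup_{f\in\mathcal F}\sum_qf_q\,I(U;Z_q)\Big).$$

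For unconstrained states this is the rate in [8], now for arbitrary messages and adaptive adversaries, and without assuming a best channel.

In [14], the states also act on the receiver. The usual permutation argument covers this case.

**Corollary 1.** Suppose the receiver's channel is $ChR_q$ in state $q$, and the state sequence is chosen in advance with exact type $f$. Let the honest parties share a uniform permutation of the positions, independent of that sequence. Then every rate below (1), computed for $ChR=\sum_qf_qChR_q$, is reached in quasi-linear time with exponentially small errors. Secrecy holds for every value of the permutation, even if the adversary knows it.

*Proof.* Permute the positions of the scheme of Theorem 2. Secrecy is unaffected. After the receiver undoes the permutation, the state sequence is uniform in its type class. Under $f^n$, this class has probability at least $(n+1)^{-|\mathcal Q|}$. The error therefore grows by a factor of at most $(n+1)^{|\mathcal Q|}$. ∎

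### 5.4 Example: Two Z-Channels

Let $ChR$ be binary and noiseless. In the first state, the adversary receives $0$ unchanged, while $1$ is flipped with probability $1/2$. In the second state, the roles of $0$ and $1$ are exchanged. Both states have frequency $1/2$, and neither channel is symmetric.

Here $U=X$ is optimal, and (1) is the maximum of the average of $H(X|Z_q)$ over the two states. This average is concave in $P_X$ and invariant under exchanging the inputs. Theorem 2 therefore reaches $3/2-h_2(1/4)\approx0.689$, where $h_2$ is the binary entropy.

### 5.5 Example: A Known Seed

The change of scheme is necessary. Let $ChR$ be binary and noiseless, and let the adversary read a fraction $p\in(1/2,1)$ of the bits.

With a linear extractor and a linear code, as in [15], and a known seed, the $\ell$ message bits are linear functions of the transmitted word. Their nonzero combinations involve on average at most $(n/2)/(1-2^{-\ell})$ positions. For large $\ell$, the adversary can thus read off some parity of the message, and no positive rate is secure. Theorem 2 reaches the capacity $1-p$.

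## 6 Secrecy for Channels with Memory

**Definition 3.** A channel $P(z^n|x^n)$ has *$\mu$ bits of hidden memory* if it is generated by arbitrary kernels

$$W_i(z_i,\varphi_i\mid x_i,\varphi_{i-1},z_1,\dots,z_{i-1}),\qquad\varphi_i\in\{0,1\}^\mu,$$

with $\varphi_0$ fixed and finite output alphabets. It is *$(\lambda,\varepsilon)$-bounded* if there is a distribution $\Pi$ such that, for every input $x^n$,

$$\Pr\big[P(Z^n|x^n)>2^{\lambda n}\,\Pi(Z^n)\big]\le\varepsilon.$$

The kernels may depend on the scheme and on all past outputs. They therefore include an adversary who steers the channel causally.

For uniform $\Pi$, boundedness is the condition on large output probabilities in [15, Lemma 10], imposed on all inputs. That lemma allows unlimited memory. It requires an independent seed, uniform messages, and output distributions that agree up to relabelling. We drop these three requirements, and show that a restriction on memory then becomes necessary.

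**Theorem 3.** Let $ChR$ be a discrete memoryless channel of capacity $C_R$, and let $0<\lambda<C_R$.

(a) For every $R<C_R-\lambda$ there is $c>0$ such that the following holds for all large $n$ and all $1\le\mu\le cn$. A single seedless polynomial-time scheme of rate at least $R$ satisfies

$$\epsilon_{cor}\le2^{-cn/\mu},\qquad\epsilon_{sec}\le2\varepsilon+2^{-cn/\mu}$$

on every $(\lambda,\varepsilon)$-bounded channel with $\mu$ bits of hidden memory.

(b) Let $\alpha\ge0$ and $\mu\ge\alpha n\lceil\log|\mathcal Y|\rceil$. Suppose that seedless schemes have vanishing $\epsilon_{cor}$, and vanishing $\epsilon_{sec}$ on every sequence of $(\lambda,o(1))$-bounded channels with $\mu$ bits of hidden memory. Then their asymptotic rate is at most $\big((1-\alpha)C_R-\lambda\big)_+$.

*Proof.* (a) Choose a small $\delta$. By the channel coding theorem, there is a code of constant size for $ChR$ with rate $R_0\ge C_R-\delta$ and maximal error at most $\theta/2$. Choose $k=O(\mu)$ to be a multiple of its message length, at least $\mu/\delta$, and large enough for Theorem 1. Send each block as consecutive codewords of this code, and take

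$$t=\big\lfloor n/(k/R_0+K\delta k)\big\rfloor=\Omega(n/\mu).$$

For small $c$, this exceeds any required constant. Place the header and the padding first. Lemma 4 bounds $\epsilon_{cor}$.

Give the adversary the list $\varphi$ of memory contents at the beginnings of the $t$ blocks. The probability $P_h(z,\varphi|v)$ is a term depending only on $h,z,\varphi$, times one factor for each block. This is a block-product channel.

Moreover, $P_h(z,\varphi|v)\le P(z|x^n)$, where $x^n$ is the word determined by $h$ and $v$. The distribution $2^{-t\mu}\Pi(z)$ on pairs $(z,\varphi)$ therefore shows that the leakage is $(\lambda n+t\mu,\varepsilon)$. Since $t\mu\le\delta N$, Theorem 1 applies with

$$\ell=(1-2\delta)N-\lambda n-O(1).$$

For small $\delta$ and $c$, the rate exceeds $R$.

(b) Fix $0<\xi<\lambda$, and put

$$n_1=\lfloor(\lambda-\xi)n/C_R\rfloor,\qquad n_2=\min(\lfloor\alpha n\rfloor,\,n-n_1).$$

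Consider the channel that simulates $ChR$ on the first $n_1+n_2$ positions. It outputs the first $n_1$ results and stores the others. At the last position it outputs one bit, an arbitrary function of all these results. All other outputs are constant.

Every output distribution of $ChR$ has relative entropy at most $C_R$ from the capacity-achieving output distribution. Let $\Pi$ be the product of $n_1$ copies of the latter and one uniform bit. By Hoeffding's inequality, the channel is $(\lambda,2^{-\Omega(n)})$-bounded.

The final bit can be the best test for the most distinguishable pair of messages. Hence the distributions of $Y^{n_1+n_2}$ for any two messages are uniformly $o(1)$-close. For uniform $M$, (3) and Fano's inequality give

$$\ell\le I(M;Y^{n_1+n_2})+(n-n_1-n_2)C_R+o(n)=(n-n_1-n_2)C_R+o(n).$$

Letting $\xi\to0$ proves the claim. ∎

Part (b) with $\alpha=0$ shows that the rate in (a) is optimal for this class of channels. With $\alpha>0$, it shows that any linear amount of memory strictly lowers the seedless rate.

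## 7 Conclusion and Outlook

When the receiver's channel is fixed, efficient codes reach the secrecy capacity of the type-constrained wiretap channel without symmetry or shared randomness. Adaptive choice of positions and states does not lower this capacity. The same protocol tolerates sublinear hidden memory at no loss in rate.

Two questions remain. Our constants depend badly on the gap to capacity, and it would be useful to make this dependence polynomial. Also, when the states affect the receiver, our correctness proof needs a shared permutation and a state sequence chosen in advance. We do not treat an adversary who jams the receiver adaptively.
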